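# One-Signed Temperature Gradients: A Short Convergence Proof for User-aware Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

User-aware contrastive learning trains a model together with one temperature per user. Its convergence theorem states that, with $n$ users and batches of size $B$, a momentum method reaches an $\epsilon$-stationary point in $O(n/(B^2\epsilon^4))$ iterations for small $\epsilon$. The theorem assumes boundedness, smoothness, bounded variance and unbiased gradient estimators. The existing proof tracks the errors of $n$ asynchronously updated momentum buffers and imports three lemmas from earlier work. This paper gives a short, self-contained proof of the same bound that does not track these errors. The starting point is that every mini-batch temperature gradient is nonpositive. When the buffers start at zero, the temperatures therefore never decrease, and their convergence follows from one telescoping sum. The model parameters are then handled by a single standard momentum estimate.

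## CCS CONCEPTS

• **Theory of computation → Nonconvex optimization**.

## KEYWORDS

Contrastive learning, Individualized temperatures, Stochastic momentum

## 1 INTRODUCTION

The temperature of a contrastive loss determines how strongly hard negatives are penalized. Qiu et al. [2] proposed learning a separate temperature for each sample, and the UCLR paper [1] brought this idea to cross-domain recommendation with one temperature per user. Theorem 1 of [1] states that its contrastive stage finds an $\epsilon$-stationary point in $O(n/(B^2\epsilon^4))$ iterations.

The difficulty in that theorem lies in the temperatures. They are constrained to an interval, and the momentum buffer of a user is refreshed only when that user is sampled. The proof in [1] shows that these buffers approximate the true temperature gradients. This takes a recursion with separate cases for sampled and unsampled users, which is then coupled to a second recursion for the model parameters. Three lemmas of [2] complete the argument.

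This raises a question: *do the temperature buffers have to be accurate at all?* We show that they only need the right sign. On every batch, the derivative of a user's loss in the temperature is minus a Kullback–Leibler divergence. Starting from zero buffers, a temperature can thus only move upward, and it has only a bounded distance to travel. This bounds the sum of all gradients that it receives before reaching its upper limit.

The contributions are as follows:

- We reprove Theorem 1 of [1], with the same algorithm, stationarity measure and rate, under its assumptions as stated in Appendix A.1. The theorem leaves the optimizer settings free, and we start the buffers at zero.
- Our analysis of the temperatures uses no error recursion, no variance bound and no smoothness of the temperature gradient. No lemma is imported from earlier work.
- If the smoothness assumptions also hold on each batch, the same proof works without the unbiasedness assumption, with the expected mini-batch loss as the objective.

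## 2 RELATED WORK

We review the two lines of work on which the proof draws.

### 2.1 Contrastive Learning with Learned Temperatures

Yuan et al. [3] analyze a global contrastive loss as a finite-sum coupled compositional problem [4]. Qiu et al. [2] add individualized temperatures through distributionally robust optimization, and their analysis is the basis of the one in [1]. Their loss contains a term $\rho\tau_i$ with $\rho>0$, which the objective of [1] omits. Without it, the loss is the logarithm of a power mean of order $1/\tau_i$, whose monotonicity is classical [8]. The connection with the Kullback–Leibler divergence is familiar from [2, 9]. We have not seen this monotonicity used to prove convergence of the temperature iterates. Our argument does not cover $\rho>0$, where the gradient can change sign.

### 2.2 Stochastic Momentum with Constraints

The error recursion for a moving average appears in Wang, Fang and Liu [7], and Guo et al. [6] use it to analyze momentum methods. Gao, Rodomanov and Stich [5] give a concise analysis of proximal momentum, in which every coordinate is refreshed at every step. Our treatment of the model parameters follows these works, with the descent and residual estimates of [5, Lemmas 2 and 4] merged by completing a square. Zheng and Lamperski [10, Example 1] show that projected SGD can keep a large residual near a bound even when the true gradient has a fixed sign. It is therefore important that here each *sampled* gradient has a fixed sign.

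## 3 METHODOLOGY

We first recall the problem, then outline the argument, and finally state the algorithm and the theorem.

### 3.1 Problem Formulation

Let $U$ be a set of $n$ users. The variable is $z=(w,\tau)\in\chi=\mathcal W\times[\tau_0,\tau_\infty]^n$. For users $i\ne k$, let $h_{ik}(w)$ be the similarity of user $i$ to the negative $k$ minus its similarity to its own positive, a differentiable function of $w$. For $S\subseteq U$ with $i\in S$ and $|S|\ge2$, put

$$
g_i(z;S)=\frac1{|S|-1}\sum_{k\in S\setminus\{i\}}e^{h_{ik}(w)/\tau_i},\qquad \phi_i(z;S)=\tau_i\log g_i(z;S).
$$

We write $g_i(z)=g_i(z;U)$ and $\partial_i=\partial/\partial\tau_i$. The objective [1, Eq. (9)] is

$$
F(z)=\frac1n\sum_{i\in U}\phi_i(z;U).
$$

A batch $\mathcal B$ is a uniformly random subset of $U$ of size $B$, where $2\le B\le n$. The gradient estimators [1, Eqs. (13)–(14)] are

$$
G(z;\mathcal B)=\frac1B\sum_{i\in\mathcal B}\nabla_w\phi_i(z;\mathcal B),\qquad G_i(z;\mathcal B)=\frac1n\,\partial_i\phi_i(z;\mathcal B)\quad(i\in\mathcal B).
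$$

Let $\mathcal N$ denote the normal cone, and define

$$
\operatorname{res}_F(z)=\operatorname{dist}\big(0,\nabla F(z)+\mathcal N_\chi(z)\big).
$$

This is the quantity $\operatorname{dist}(0,\hat\partial\bar F(z))$ of [1]. A random point $z$ is *$\epsilon$-stationary* if $\mathbb E\operatorname{res}_F(z)^2\le\epsilon^2$.

### 3.2 Overview of the Proof

Each temperature rises by at most $\tau_\infty-\tau_0$ in total. With step size $\eta$, the gradients it receives before reaching $\tau_\infty$ add up to $O(1/\eta)$. A user is sampled with probability $B/n$, so the true gradients add up to $O(n/(B\eta))$. For $\eta$ of order $B\epsilon^2$, this gives the stated rate. Temperature steps also never increase $F$, so they barely affect the analysis of $w$.

### 3.3 Algorithm Procedure

The following is Algorithm 2 of [1], with the projection on $\mathcal W$ that its analysis uses.

> **Algorithm 1.** Choose $z_1\in\chi$, and set $v_1=0$ and $u^1=0$. For $t=1,2,\dots$:
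>
> 1. Draw an independent batch $\mathcal B_t$.
> 2. For $i\in\mathcal B_t$, set $u_i^{t+1}=(1-\beta_0)u_i^t+\beta_0G_i(z_t;\mathcal B_t)$ and $\tau_i^{t+1}=\Pi_{[\tau_0,\tau_\infty]}(\tau_i^t-\eta u_i^{t+1})$. For other users, keep $u_i$ and $\tau_i$ unchanged.
> 3. Set $v_{t+1}=(1-\beta_1)v_t+\beta_1G(z_t;\mathcal B_t)$ and $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta v_{t+1})$.
>
> After $T$ iterations, output $z_R$ with $R$ uniform on $\{2,\dots,T+1\}$.

**THEOREM 1.** *Suppose Assumptions 1–7 of Appendix A.1 hold, and let $L$ and $\sigma$ be the constants of Lemma 2. For $\epsilon\in(0,1]$, run Algorithm 1 with*

$$
\beta_1=\min\Big\{\frac12,\frac{B\epsilon^2}{8\sigma^2}\Big\},\qquad \eta=\frac{\beta_1}{2L},\qquad\text{any }\beta_0\in[\beta_1/n,\,1].
$$

*Then $z_R$ is $\epsilon$-stationary after*

$$
T=O\Big(\frac{n}{B^2\epsilon^4}+\frac1{\epsilon^2}\Big)
$$

*iterations. In particular, $T=O(n/(B^2\epsilon^4))$ whenever $\epsilon^2\le n/B^2$. The hidden constant depends only on the constants in the assumptions.*

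*Remark 1.* The explicit iteration count in [1, Appendix A.4] also contains a term of order $\epsilon^{-2}$, which is absorbed there as a lower-order term. The two guarantees are therefore the same.

*Remark 2.* The pseudocode of [1] moves only the sampled temperatures. Its analysis instead moves every temperature, using the old buffer for unsampled users. Our proof covers both versions. For an unsampled user it needs only an unchanged buffer and $0\le\tau_i^{t+1}-\tau_i^t\le\eta|u_i^t|$.

## 4 CONCLUSION

The convergence theorem for user-aware contrastive learning follows from the sign of the temperature gradient and one standard momentum estimate. The sign also says something about the objective: for any fixed $w$, setting every temperature to $\tau_\infty$ minimizes $F$. Obtaining different optimal temperatures for different users requires a further term, such as the one in [2].

## A CONVERGENCE ANALYSIS

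### A.1 Assumptions

The numbering follows [1]. All conditions hold for every user $i$ and throughout $\chi$, with positive constants. We write $\mathbb E_i$ for the expectation over $\mathcal B$ given $i\in\mathcal B$.

**Assumption 1.** (*Domain*) $\mathcal W\subseteq\mathbb R^d$ is closed and convex.

**Assumption 2.** (*Variance*) $\mathbb E_i|g_i(z;\mathcal B)-g_i(z)|^2\le\frac{\sigma_g^2}{B-1}$ and $\mathbb E_i\|\nabla_wg_i(z;\mathcal B)-\nabla_wg_i(z)\|^2\le\frac{\sigma_G^2}{B-1}$.

**Assumption 3.** (*Gradients*) $\|\nabla g_i\|\le C_g$.

**Assumption 4.** (*Smoothness*) $\nabla g_i$ is $L_g$-Lipschitz.

**Assumption 5.** (*Scores*) $|h_{ik}|\le C$.

**Assumption 6.** (*Temperatures*) $0<\tau_0\le\tau_\infty<\infty$. We put $D=\tau_\infty-\tau_0$.

**Assumption 7.** (*Unbiasedness*) $\mathbb E\,G(z;\mathcal B)=\nabla_wF(z)$ and $\mathbb E_i\,G_i(z;\mathcal B)=\partial_iF(z)$.

*Remark 3.* Two conventions of [1] are made explicit here. First, convexity of $\mathcal W$ makes its projection well defined. We do not need $\mathcal W$ to be bounded, so the unprojected update is included. Second, [1] prints Assumption 2 without squares or batch factors, but its proof uses mean-square bounds at least as strong as ours. Our form holds whenever $\sigma_g^2$ and $\sigma_G^2$ bound the variances for a single random negative. The conditions of [1] on the outer functions $f_i$ are not needed.

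### A.2 Technical Lemmas

The first lemma supplies the sign. The second records routine constants. Neither uses Assumption 7.

**LEMMA 1.** *Let $g_0=e^{-C/\tau_0}$ and $K=2C/\tau_0$. For every $z\in\chi$ and every $S\ni i$ with $|S|\ge2$,*

$$
g_i(z;S)\ge g_0,\qquad|\phi_i(z;S)|\le C,\qquad-K\le\partial_i\phi_i(z;S)\le0.
$$

**LEMMA 2.** *There are constants $A,L,\sigma>0$, depending only on those in Assumptions 2–6, such that on $\chi$ the map $\nabla_wF$ is bounded by $A$ and $L$-Lipschitz in $z$, and*

$$
\mathbb E\|G(z;\mathcal B)-\nabla_wF(z)\|^2\le\sigma^2/B.
$$

### A.3 Proof of Theorem 1

**Step 1: Monotonicity.** By Lemma 1, $\partial_iF$ and every $G_i$ lie in $[-K/n,0]$. Each $u_i^t$ is a convex combination of $0$ and values of $G_i$, so it lies in the same interval. Hence $0\le\tau_i^{t+1}-\tau_i^t\le\eta K/n$. Since $F$ is nonincreasing in each temperature, and each temperature rises by at most $D$ in total,

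$$
F(w_t,\tau^{t+1})\le F(z_t),\qquad\sum_t\|\tau^{t+1}-\tau^t\|^2\le\frac{\eta K}{n}\cdot nD=\eta KD.\tag{1}
$$

At $\tau_i=\tau_\infty$, the normal cone $[0,\infty)$ contains $-\partial_iF$, so that coordinate is stationary. Therefore

$$
\operatorname{res}_F(z)^2\le\operatorname{dist}\big(0,\nabla_wF(z)+\mathcal N_{\mathcal W}(w)\big)^2+\sum_ip_i(z)^2,\qquad p_i(z)=|\partial_iF(z)|\,\mathbf 1\{\tau_i<\tau_\infty\}.\tag{2}
$$

**Step 2: The temperatures.** Fix a user $i$. Put $y_t=-u_i^t$, and put $\gamma_t=-G_i(z_t;\mathcal B_t)$ if $i\in\mathcal B_t$ and $\gamma_t=0$ otherwise. Both lie in $[0,K/n]$. Whenever $\tau_i^{t+1}<\tau_\infty$,

$$
\gamma_t\le\frac{\tau_i^{t+1}-\tau_i^t}{\eta}+\Big(\frac1{\beta_0}-1\Big)(y_{t+1}-y_t).\tag{3}
$$

Indeed, if $i\in\mathcal B_t$, the step is not clipped, so the first term equals $y_{t+1}$ and (3) is the momentum update rearranged. Otherwise the left side is zero and the right side is nonnegative.

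By monotonicity, the times $t\le T+1$ with $\tau_i^t<\tau_\infty$ form an initial segment, and (3) holds at all of them except possibly the last. Telescoping, and bounding the last $\gamma_t$ by $K/n$, gives on every sample path

$$
\sum_{t=1}^{T+1}\gamma_t\,\mathbf 1\{\tau_i^t<\tau_\infty\}\le\frac D\eta+\frac K{n\beta_0}.
$$

By Assumption 7, the $t$-th summand has conditional mean $(B/n)\,p_i(z_t)$ given the earlier batches. Take expectations, use $p_i^2\le(K/n)p_i$, and sum over the $n$ users. Since $n\beta_0\ge\beta_1=2L\eta$,

$$
\sum_{t=1}^{T+1}\sum_i\mathbb E\,p_i(z_t)^2\le\frac{c_1n}{B\eta},\qquad c_1=KD+\frac{K^2}{2L}.\tag{4}
$$

**Step 3: The model parameters.** Write $\beta=\beta_1$ and

$$
\nabla_t=\nabla_wF(z_t),\qquad r_t=\nabla_t-v_t,\qquad m_t=(w_t-w_{t+1})/\eta,\qquad s_t=r_{t+1}+m_t.
$$

The projection gives $m_t-v_{t+1}\in\mathcal N_{\mathcal W}(w_{t+1})$. Thus $s_t\in\nabla_{t+1}+\mathcal N_{\mathcal W}(w_{t+1})$, so $\|s_t\|^2$ bounds the first term of (2) at $z_{t+1}$. It also gives $\langle v_{t+1},m_t\rangle\ge\|m_t\|^2$, whence

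$$
2\langle\nabla_{t+1},m_t\rangle\ge2\langle r_{t+1},m_t\rangle+2\|m_t\|^2=\|s_t\|^2-\|r_{t+1}\|^2+\|m_t\|^2.
$$

By (1) and smoothness in $w$ around $z_{t+1}$,

$$
F(z_t)\ge F(w_t,\tau^{t+1})\ge F(z_{t+1})+\eta\langle\nabla_{t+1},m_t\rangle-\tfrac12L\eta^2\|m_t\|^2.
$$

Combine the last two displays and sum over $t$. Using $L\eta\le1/2$ and $|F|\le C$,

$$
\sum_{t=1}^T\|s_t\|^2\le\frac{4C}\eta+\sum_{t=1}^T\Big(\|r_{t+1}\|^2-\tfrac12\|m_t\|^2\Big).\tag{5}
$$

To bound the last sum, write

$$
r_{t+1}=\Big[(1-\beta)r_t+\beta\big(\nabla_t-G(z_t;\mathcal B_t)\big)\Big]+(\nabla_{t+1}-\nabla_t).
$$

By Assumption 7 and Lemma 2, the bracket has mean square at most $(1-\beta)^2\mathbb E\|r_t\|^2+\beta^2\sigma^2/B$. The inequality $\|a+b\|^2\le(1+\beta)\|a\|^2+(2/\beta)\|b\|^2$ then yields

$$
\mathbb E\|r_{t+1}\|^2\le(1-\beta)\mathbb E\|r_t\|^2+\frac{2\beta^2\sigma^2}B+\frac{2L^2}\beta\,\mathbb E\big[\eta^2\|m_t\|^2+\|\tau^{t+1}-\tau^t\|^2\big].
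$$

Sum over $t$ and divide by $\beta$. Using $\|r_1\|\le A$, $\beta=2L\eta$ and (1), we obtain

$$
\sum_{t=1}^T\mathbb E\Big[\|r_{t+1}\|^2-\tfrac12\|m_t\|^2\Big]\le\frac{A^2}{2L\eta}+\frac{2\beta\sigma^2T}B+\frac{KD}{2\eta}.\tag{6}
$$

**Step 4: The rate.** Let $c_2=4C+A^2/(2L)+KD/2$. Combining (2), (4), (5) and (6) with the trivial bound $\sum_ip_i^2\le K^2/n$ gives

$$
\mathbb E\operatorname{res}_F(z_R)^2\le\frac{2\beta_1\sigma^2}B+\frac{c_2}{\eta T}+\min\Big\{\frac{K^2}n,\frac{c_1n}{B\eta T}\Big\}.
$$

The first term is at most $\epsilon^2/4$. Since $1/\eta=O(1+1/(B\epsilon^2))$, the second is at most $\epsilon^2/4$ after $O(1/(B\epsilon^4)+1/\epsilon^2)$ iterations. This count is within the claimed bound because $B\le n$.

If $n\epsilon^2\ge2K^2$, the third term is at most $\epsilon^2/2$ for every $T$. Otherwise $B\epsilon^2<2K^2$, so $1/\eta=O(1/(B\epsilon^2))$, and the third term is at most $\epsilon^2/2$ after $O(n/(B^2\epsilon^4))$ iterations. ∎

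### A.4 Proof of Technical Lemmas

*Proof of Lemma 1.* The first two bounds follow from $e^{-C/\tau_i}\le g_i(z;S)\le e^{C/\tau_i}$. Put $q_k=e^{h_{ik}/\tau_i}/g_i(z;S)$, and let $\operatorname{avg}$ denote the average over $k\in S\setminus\{i\}$. Then $\operatorname{avg}q_k=1$ and $0<q_k\le e^K$. Differentiation gives

$$
\partial_i\phi_i(z;S)=\log g_i(z;S)-\operatorname{avg}\frac{q_kh_{ik}}{\tau_i}=-\operatorname{avg}(q_k\log q_k).
$$

Averaging $q_k-1\le q_k\log q_k\le Kq_k$ proves the last claim. ∎

*Proof of Lemma 2.* The function $a_i=\nabla_w\phi_i(\cdot\,;U)=\tau_i\cdot\nabla_wg_i\cdot(1/g_i)$ is a product of three bounded Lipschitz factors. So $a_i$, and hence the average $\nabla_wF$, is bounded by $A$ and $L$-Lipschitz, where

$$
A=\frac{\tau_\infty C_g}{g_0},\qquad L=\frac{C_g}{g_0}+\frac{\tau_\infty L_g}{g_0}+\frac{\tau_\infty C_g^2}{g_0^2}.
$$

Let hats denote values on the batch $\mathcal B$. Then

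$$
\|\hat a_i-a_i\|\le\frac{\tau_\infty}{g_0}\|\nabla_w\hat g_i-\nabla_wg_i\|+\frac{\tau_\infty C_g}{g_0^2}|\hat g_i-g_i|.
$$

By Assumption 2 and $B-1\ge B/2$, we get $\mathbb E_i\|\hat a_i-a_i\|^2\le V/B$ with $V=4\tau_\infty^2(\sigma_G^2/g_0^2+C_g^2\sigma_g^2/g_0^4)$. Now write

$$
G-\nabla_wF=\frac1B\sum_{i\in\mathcal B}(\hat a_i-a_i)+\Big(\frac1B\sum_{i\in\mathcal B}a_i-\frac1n\sum_{i\in U}a_i\Big).
$$

The first term has mean square at most $V/B$ by Jensen's inequality. The second is the error of a sample mean without replacement, so its mean square is at most $A^2/B$. Take $\sigma^2=2V+2A^2$. ∎

## B ADDITIONAL RESULT

Assumption 7 is restrictive, because the estimators are nonlinear in the batch averages and are biased in general [2, 3]. As noted for other contrastive losses [11], they are exactly unbiased for the expected mini-batch loss

$$
\hat F(z)=\mathbb E\Big[\frac1B\sum_{i\in\mathcal B}\phi_i(z;\mathcal B)\Big]=\frac1n\sum_{i\in U}\mathbb E_i\,\phi_i(z;\mathcal B).
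$$

**COROLLARY 1.** *Suppose Assumptions 1–6 hold, and Assumptions 3 and 4 also hold for every batch function $g_i(\cdot\,;\mathcal B)$. With the parameters and iteration count of Theorem 1, the output is $\epsilon$-stationary for $\hat F$. For the original objective,*

$$
\big(\mathbb E\operatorname{res}_F(z_R)^2\big)^{1/2}\le\epsilon+\frac{\sigma}{\sqrt B}+\frac K{\sqrt n}.
$$

*Proof.* We check that $\hat F$ has each property of $F$ used in Appendix A.3. Assumption 7 holds for $\hat F$ by its definition. Averaging Lemma 1 gives $|\hat F|\le C$ and $\partial_i\hat F\in[-K/n,0]$. The product argument of Lemma 2 applies to each batch, so $\nabla_w\hat F$ is bounded by $A$ and $L$-Lipschitz. Finally,

$$
\mathbb E\|G-\nabla_w\hat F\|^2+\|\nabla_w\hat F-\nabla_wF\|^2=\mathbb E\|G-\nabla_wF\|^2\le\sigma^2/B,
$$

which gives the variance bound. This proves the first claim.

The last display also gives $\|\nabla_w\hat F-\nabla_wF\|\le\sigma/\sqrt B$, and Lemma 1 gives $|\partial_i\hat F-\partial_iF|\le K/n$. Hence $\operatorname{res}_F\le\operatorname{res}_{\hat F}+\sigma/\sqrt B+K/\sqrt n$ on $\chi$, and Minkowski's inequality proves the second claim. ∎
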